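# THE OPERATOR COMPLEXITY OF SPLIT FEASIBILITY PROBLEMS WITH MULTIPLE OUTPUT SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how many applications of the linear operators a deterministic method needs for the multiple-sets split feasibility problem with $M$ output sets in infinite-dimensional Hilbert spaces. Computations involving only the sets are not counted. Suppose that the singular numbers of each operator are bounded by $\sigma_1\ge\sigma_2\ge\cdots$ and that a solution lies in a known convex set of diameter $D$. The complexity of reaching distance $\varepsilon$ from every output set is then the least $k$ such that
$$D\,k^{-3/2}\Big(\sum_{k/M<i\le 2k}\sigma_i^2\Big)^{1/2}\le\varepsilon .$$
The sets may be arbitrary closed convex sets, and our method needs no information on the singular numbers. For Hilbert–Schmidt operators, the classical order $\varepsilon^{-1}$ improves to $\varepsilon^{-2/3}$, with only logarithmic dependence on $M$. For constraint functions with Lipschitz gradients, violation $\varepsilon$ is reached at the order $\varepsilon^{-2/3}$ for all bounded operators, and at the order $\varepsilon^{-1/3}$ if the composed constraints are also strongly convex. The last exponent is optimal already for intersections of sufficiently many balls.

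**Keywords.** Intersection of balls; Oracle complexity; Outer approximation; Singular numbers; Split feasibility problem.

**2020 Mathematics Subject Classification.** 65K05, 90C25, 90C60.

## 1. Introduction

The split feasibility problem of Censor and Elfving [5] asks for a point $x\in C$ with $Tx\in Q$, where $C$ and $Q$ are closed convex sets and $T$ is a bounded linear operator. Its standard solver is Byrne's CQ algorithm [3],
$$x_{n+1}=P_C\big(x_n-\tau_nT^*(I-P_Q)Tx_n\big).$$
Yang [20] replaced the sets by outer half-spaces, López et al. [11] removed $\|T\|$ from the step size, and Yu et al. [21] used outer balls. Several sets were allowed in [6], and several operators in [15].

Taddele, Kumam, Gibali and Kumam [17] combined these developments. Let $H,H_1,\dots,H_M$ be real Hilbert spaces, let $T_j:H\to H_j$ be bounded and linear, and let $C_i\subseteq H$ and $Q_j\subseteq H_j$ be nonempty, closed and convex. The problem is to find
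$$x^*\in\Omega:=C\cap\bigcap_{j=1}^MT_j^{-1}(Q_j),\qquad C:=\bigcap_{i=1}^NC_i. \tag{1.1}$$
With outer balls $C^*_{i,n}\supseteq C_i$ and $Q^*_{j,n}\supseteq Q_j$, they studied the strong convergence of
$$x_{n+1}=\sum_{i=1}^N\delta_i^nP_{C^*_{i,n}}\Big((1-\alpha_n)\Big(x_n-\tau_n\sum_{j=1}^M\beta_jT_j^*(I-P_{Q^*_{j,n}})T_jx_n\Big)\Big) \tag{1.2}$$
to the minimum-norm solution. An iteration of (1.2) uses the operators through one *forward call* and one *adjoint call*,
$$x\mapsto(T_1x,\dots,T_Mx),\qquad (y_1,\dots,y_M)\mapsto\sum_{j=1}^MT_j^*y_j. \tag{1.3}$$
When the sets are simple, as balls are, these calls are the main expense. We ask how many of them are necessary to find $x\in C$ with
$$r(x):=\max_{j}d(T_jx,Q_j)\le\varepsilon .$$

Smoothing and mirror-prox methods [12, 14] need $O(\varepsilon^{-1})$ calls, up to logarithmic factors. This order cannot be improved if only the operator norms are restricted [13]. The operators of inverse problems are usually compact, however, and for one linear equation compactness speeds up conjugate gradients [18].

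The closest earlier results concern matrix games. Karmarkar, O'Carroll and Sidford [7] broke the $\varepsilon^{-1}$ barrier for such games, and also treated a single Euclidean block under a Frobenius-norm bound. In [8] they reached $\varepsilon^{-2/3}$, up to logarithms, matching a lower bound of Kornowski and Shamir [9]. Their $\ell_2$–$\ell_1$ games correspond to (1.1) with $H_j=\mathbb R$, half-lines $Q_j$ and a ball $C$. General output sets cannot be reduced to this case, since the answer turns out to depend on all the singular numbers. A different model, in which individual constraint evaluations are counted, is studied in [4, 19].

Our aim is to answer the question for arbitrary sets, any number of operators and any decay of the singular numbers. Given a nonincreasing sequence $\sigma_i\ge0$ and $D>0$, put
$$R_k:=D\,k^{-3/2}\Big(\sum_{k/M<i\le2k}\sigma_i^2\Big)^{1/2},\qquad K:=\min\{k\ge1:R_k\le\varepsilon\}. \tag{1.4}$$
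Assume that the singular numbers of each $T_j$ are at most $\sigma_i$, and that a known closed convex subset of $C$ of diameter at most $D$ contains a solution. Theorem 3.1 shows that $K$ calls suffice, up to the fourth power of a logarithm. Theorem 4.1 shows that, in infinite dimensions, every deterministic method needs $K/20$ calls.

Theorem 3.2 treats constraint functions with Lipschitz gradients, a class that contains the balls and ellipsoids in the examples of [17]. For an intersection of balls, it gives the exponent $1/3$ in place of the exponent $1/2$ of the accelerated methods for enclosing balls in [1, 16]. For that special case, restarting the method of [8] is another natural route.

We use several known ideas. The alternative between descent and a cut comes from level methods [10]. Improving a low-rank model whenever a curvature test fails is the principle of [7, 8], and [8] also uses a dyadic decomposition. The lower bounds use the resisting chains of [9, 13, 19]. The new ingredient is minimization over nested subspaces, which makes the weights of the constraints change in an almost orthogonal way. All the weights that occur then lie below one vector of small total mass, and one determinant bounds the number of failed tests.

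Our results count the calls (1.3) only. The method stores a growing subspace and solves auxiliary convex problems exactly, and we make no claim about its arithmetic cost.

Section 2 contains the tools. Section 3 presents the method and its analysis, and Section 4 gives the worst-case examples.

## 2. Preliminaries

We write $d(\cdot,Q)$ for the distance to a closed convex set $Q$ and $P_Q$ for the projection onto it. We recall from [2] that
$$\|P_Qz-u\|^2\le\|z-u\|^2-\|P_Qz-z\|^2\qquad(u\in Q). \tag{2.1}$$
All constants implied by $O(\cdot)$ are absolute.

**Definition 2.1.** The *singular numbers* of a bounded operator $T$ are $\sigma_i(T):=\inf\{\|T-S\|:\operatorname{rank}S<i\}$.

For compact $T$ these are the usual singular values. We always have $\sigma_i(TY)\le\sigma_i(T)\|Y\|$.

The sum in (1.4) has at least $k$ terms, and they are nonincreasing. Hence
$$\sum_{k/M<i\le n}\sigma_i^2\le\frac nk\sum_{k/M<i\le2k}\sigma_i^2\qquad(n\ge2k). \tag{2.2}$$
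Also $R_k\le\sqrt2\,\sigma_1D/k$, so $K\le1+\sqrt2\,\sigma_1D/\varepsilon$.

**Lemma 2.1.** *Let $Q$ be nonempty, closed and convex, and let $\psi:=\cosh d(\cdot,Q)$. Then $\psi$ is convex and differentiable, and $\psi=(1+\|\nabla\psi\|^2)^{1/2}$. Moreover:*

(1) $\psi(y+w)\le\psi(y)+\langle\nabla\psi(y),w\rangle+\psi(y)\|w\|^2$ *whenever* $\|w\|\le1$;

(2) *for all $y,y'$,*
$$\big(\sqrt{\psi(y)}-\sqrt{\psi(y')}\big)^2\le\frac{\|\nabla\psi(y)-\nabla\psi(y')\|^2}{\psi(y)+\psi(y')}\le4\big[\psi(y)-\psi(y')-\langle\nabla\psi(y'),y-y'\rangle\big].$$

*Proof.* Convexity is clear. Put $v=y-P_Qy$. Then $\psi(y+w)\le\cosh\|v+w\|$, with equality at $w=0$. The function $\cosh\|\cdot\|$ is smooth. Its gradient at $v$ has norm $\sinh\|v\|$, and its Hessian has norm $\cosh\|v\|$. A continuous convex function touched from above by a smooth function is differentiable at the point of contact, with the same gradient. This proves the first assertions.

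For $\|w\|\le1$ and $s\in[0,1]$, we have $\cosh\|v+sw\|\le e^s\psi(y)$. Taylor's formula and $\int_0^1(1-s)e^s\,ds<1$ give (1).

The identity for $\psi$ yields $|\psi(y)-\psi(y')|\le\|\nabla\psi(y)-\nabla\psi(y')\|$, which implies the first inequality in (2). Put $S=\psi(y)+\psi(y')$. By (1) and the gradient inequality at $y'$, the bracket in (2) is at least
$$\langle\nabla\psi(y')-\nabla\psi(y),w\rangle-S\|w\|^2\qquad(\|w\|\le1).$$
Take $w=(\nabla\psi(y')-\nabla\psi(y))/(2S)$, whose norm is at most $1/2$. □

The next lemma is the Rademacher–Menshov argument.

**Lemma 2.2.** *Let $a_0,\dots,a_{n-1}\in\mathbb R^M$ and $\tau_0\ge\dots\ge\tau_{n-1}$ satisfy $\|a_s-a_t\|^2\le\tau_s-\tau_t$ for $s<t$. With $J=\lceil\log_2n\rceil$,*
$$\Big(\sum_j\max_ta_t(j)^2\Big)^{1/2}\le\|a_0\|+J\sqrt{\tau_0-\tau_{n-1}}.$$

*Proof.* For $0\le l<J$, let $b_l(j)\ge0$ be given by
$$b_l(j)^2=\sum_m\big(a_{(m+1)2^l}(j)-a_{m2^l}(j)\big)^2,$$
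where $m\ge0$ and $(m+1)2^l<n$. Telescoping gives $\|b_l\|^2\le\tau_0-\tau_{n-1}$. Each interval $[0,t]$ is a union of dyadic intervals, at most one of each length. Hence $|a_t(j)|\le|a_0(j)|+\sum_lb_l(j)$, and the triangle inequality completes the proof. □

**Lemma 2.3.** *Let $W$ be a bounded positive operator on $H$, and let $\varphi_1,\dots,\varphi_d$ be orthonormal. Put $U_a=\operatorname{span}\{\varphi_1,\dots,\varphi_{a-1}\}$. Suppose that, for $b$ of the indices $a$, there are an operator $0\preceq W'\preceq W$ and a vector $e\perp U_a$ such that*
$$\langle W'e,e\rangle>\|e\|^2\quad\text{and}\quad\varphi_a\text{ is a multiple of }(I-P_{U_a})W'e.$$
*Then $\det(I+Y^*WY)\ge2^b$ for some linear isometry $Y:\mathbb R^d\to H$.*

*Proof.* Let $S=I+W$, let $F:\mathbb R^d\to H$ have columns $\varphi_a$, and put $\Gamma=F^*S^{-1}F$. Gram–Schmidt orthogonalization in the inner product $\langle S^{-1}\cdot,\cdot\rangle$ gives $\det\Gamma=\prod_a\pi_a$, where
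$$\pi_a=\min_{v\in U_a}\langle S^{-1}(\varphi_a-v),\varphi_a-v\rangle\le1.$$

Consider one of the $b$ indices, and normalize $\|e\|=1$. Let $E$ be the compression of $W'$ to $U_a^\perp$, and put $w=(I+E)^{-1}\varphi_a$. Then $(I+W')w=\varphi_a-v$ for some $v\in U_a$. Since $S^{-1}\preceq(I+W')^{-1}$,
$$\pi_a\le\langle w,\varphi_a\rangle=\frac{\langle(I+E)^{-1}Ee,Ee\rangle}{\|Ee\|^2}.$$
For $s\ge0$,
$$\frac{s^2}2-\frac{s^2}{1+s}-\frac{s-1}4=\frac{(s-1)^2(2s+1)}{4(1+s)}\ge0.$$
The spectral theorem and $\langle Ee,e\rangle>1$ therefore give $\pi_a\le1/2$.

Thus $\det\Gamma\le2^{-b}$. Finally, $Y=S^{-1/2}F\Gamma^{-1/2}$ is an isometry with $Y^*SY=\Gamma^{-1}$. □

## 3. Main Result

We work under the following assumptions.

**(A1)** We are given a closed convex set $X\subseteq C$ of diameter at most $D$ and a point of $X$.

**(A2)** $\sigma_i(T_j)\le\sigma_i$ for all $i$ and $j$. The numbers $\sigma_i$ need not be known.

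**(A3)** Convex problems whose data are $X$, the sets $Q_j$ and the results of earlier calls can be solved exactly. Only the calls (1.3) are counted.

For $\mu>0$, define
$$A_j:=\frac{T_j}\mu,\qquad p_j(x):=\frac1M\cosh\frac{d(T_jx,Q_j)}\mu,\qquad\Phi(x)=\Phi_\mu(x):=\sum_{j=1}^Mp_j(x).$$
Then $\Phi=1$ on $\Omega$. Once the vectors $T_jx$ are known, $\nabla\Phi(x)$ costs one adjoint call. Put
$$\mathcal B(x,y):=\Phi(x)-\Phi(y)-\langle\nabla\Phi(y),x-y\rangle.$$
We apply Lemma 2.1 to the sets $Q_j/\mu$ and sum over $j$, using the Cauchy–Schwarz inequality for (3.2). This gives
$$\Phi(y+w)\le\Phi(y)+\langle\nabla\Phi(y),w\rangle+\sum_jp_j(y)\|A_jw\|^2\quad\text{if }\max_j\|A_jw\|\le1, \tag{3.1}$$
$$\langle\nabla\Phi(y)-\nabla\Phi(x),e\rangle^2\le4\mathcal B(x,y)\sum_j\big(p_j(x)+p_j(y)\big)\|A_je\|^2, \tag{3.2}$$
$$\sum_j\big(\sqrt{p_j(x)}-\sqrt{p_j(y)}\big)^2\le4\mathcal B(x,y). \tag{3.3}$$

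The first algorithm tries to halve $\Phi$. It makes a forward call at every vector added to its subspace, so $\Phi$ is known on that subspace.

---

**Algorithm 1**

**Step 0.** The input is $\mu>0$, an integer $k\ge1$, and $x\in X$ with $\Delta:=\Phi(x)>4$. Set
$$\delta=\frac\Delta{8k},\qquad\rho=\frac D{\sqrt k},\qquad\kappa=\frac{\Delta k^2}{512D^2},$$
and $V_0=\operatorname{span}\{x\}$, $z_0=x$, $t=0$.

**Step 1.** Let $x_t$ minimize $\Phi$ over $X\cap V_t$. If $\Phi(x_t)\le\Delta/2$, return $x_t$. Otherwise, put $U_t=V_t+\operatorname{span}\{z_t,\nabla\Phi(x_t)\}$ and $P=P_{U_t}$.

**Step 2.** Define
$$Z_t=\{z\in X:\|z-z_t\|\le\rho\},\qquad E_t(\theta)=\{x_t+a(Pz-x_t):0\le a\le\theta,\ z\in Z_t\}.$$
Let $\theta_t$ be the largest $\theta\in[0,1/k]$ with $\min_{E_t(\theta)}\Phi\ge\Phi(x_t)-\delta$. Let
$$y_t=x_t+a_t(Pz_t'-x_t),\qquad0\le a_t\le\theta_t,\quad z'_t\in Z_t,$$
minimize $\Phi$ over $E_t(\theta_t)$.

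**Step 3.** Compute $g_t=\nabla\Phi(y_t)$, $h_t=(I-P)g_t$ and $w_t=(I-P)z_t'$. Let $j_t$ maximize $\|A_jw_t\|$, and put
$$\omega_{t,j}=p_j(x_t)+p_j(y_t)+\frac\Delta k\mathbf 1_{\{j=j_t\}},\qquad W_t=\sum_j\omega_{t,j}A_j^*A_j.$$

**Step 4.** Perform the first case that applies.

(a) *Learning.* If $\langle W_te,e\rangle>\kappa\|e\|^2$ for some $e\in\{h_t,w_t\}$, set $V_{t+1}=U_t+\operatorname{span}\{W_te\}$ and $z_{t+1}=z_t$.

(b) *Descent.* If $\Phi(y_t)=\Phi(x_t)-\delta$, set $V_{t+1}=U_t+\operatorname{span}\{z_t'\}$ and $z_{t+1}=z_t$.

(c) *Cut.* Set $V_{t+1}=U_t$, and let $z_{t+1}$ be the projection of $z_t$ onto
$$\{z\in X:\Phi(y_t)+\langle g_t,z-y_t\rangle\le1\}.$$
If this set is empty, or if this is the $k$-th cut, stop and report $X\cap\Omega=\emptyset$.

**Step 5.** Increase $t$ by one. If $t=12k$, stop and report *failure*. Otherwise, go to Step 1.

---

**Remark 3.1.** The set $Z_t$ is weakly compact and $P$ has finite rank. Hence $E_t(\theta)$ is a compact convex subset of $U_t$, and $\min_{E_t(\theta)}\Phi$ is continuous and nonincreasing in $\theta$. So Step 2 is well defined, and $\theta_t=1/k$ in case (c).

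An iteration needs adjoint calls for $\nabla\Phi(x_t)$, $g_t$ and $W_te$. It needs forward calls at $z_t$, $\nabla\Phi(x_t)$, $h_t$, $w_t$ and $W_te$. A run therefore makes at most $97k$ calls.

The complete method adjusts $\mu$ and $k$.

---

**Algorithm 2**

**Step 0.** The input is $\varepsilon>0$ and $x\in X$. Set $\mu=r_0:=r(x)$ and $k=1$.

**Step 1.** If $r(x)\le\varepsilon$, return $x$. Otherwise, halve $\mu$ as long as $\Phi_\mu(x)\le4$.

**Step 2.** Run Algorithm 1 with input $(\mu,k,x)$. If it reports $X\cap\Omega=\emptyset$, stop with this report. If it fails, double $k$. If it returns a point, replace $x$ by that point. Go to Step 1.

---

### 3.1. Convergence Analysis.

**Lemma 3.1.** *In Algorithm 1, the following hold.*

(1) $0\le\langle g_t,x_t-y_t\rangle\le\delta$ *and* $\mathcal B(x_t,y_t)\le\delta$.

(2) *A descent step gives* $\Phi(x_{t+1})\le\Phi(x_t)-\Delta/(16k)$.

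(3) *A report that $X\cap\Omega=\emptyset$ is correct.*

*Proof.* **(1)** Since $x_t\in E_t(\theta_t)$, the optimality of $y_t$ gives $\langle g_t,x_t-y_t\rangle\ge0$. This number and $\mathcal B(x_t,y_t)\ge0$ add up to $\Phi(x_t)-\Phi(y_t)\le\delta$.

For (2) and (3), we may assume that the test in Step 4(a) is negative for both vectors. Since $\nabla\Phi(x_t)\in U_t$, inequality (3.2) gives
$$\|h_t\|^2=\langle g_t-\nabla\Phi(x_t),h_t\rangle\le2\sqrt{\delta\kappa}\,\|h_t\|.$$
Consequently,
$$\rho\|h_t\|\le2\rho\sqrt{\delta\kappa}=\Delta/32. \tag{3.4}$$

**(2)** As $z_t\in U_t$, we have $w_t=(I-P)(z_t'-z_t)$, and so $\|w_t\|\le\rho$. Using $a_t\le1/k$, we obtain
$$a_t^2\langle W_tw_t,w_t\rangle\le\frac{\kappa\rho^2}{k^2}=\frac\Delta{512k}.$$
Because $\omega_{t,j_t}\ge\Delta/k$, it follows that $\max_j\|A_j(a_tw_t)\|\le1$.

The point $y_t+a_tw_t=(1-a_t)x_t+a_tz_t'$ lies in $X\cap V_{t+1}$. Also $\langle g_t,w_t\rangle=\langle h_t,w_t\rangle$. By (3.1) and (3.4),
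$$\Phi(x_{t+1})\le\Phi(y_t+a_tw_t)\le\Phi(x_t)-\frac\Delta{8k}+\frac\Delta{32k}+\frac\Delta{512k}\le\Phi(x_t)-\frac\Delta{16k}.$$

**(3)** Consider a cut, and put $s=\langle g_t,x_t-y_t\rangle\in[0,\delta]$. Let $z\in Z_t$. Since $\theta_t=1/k$, the optimality of $y_t$ gives $\langle g_t,Pz-x_t\rangle\ge-ks$. Hence
$$\begin{aligned}\Phi(y_t)+\langle g_t,z-y_t\rangle&=\Phi(y_t)+s+\langle g_t,Pz-x_t\rangle+\langle h_t,z-z_t\rangle\\&\ge\Phi(x_t)-\delta-(k-1)\delta-\frac\Delta{32}>\frac{11}{32}\Delta>1.\end{aligned}$$
Thus the set in Step 4(c) is disjoint from $Z_t$.

Suppose that $u\in X\cap\Omega$. By convexity and $\Phi(u)=1$, that set contains $u$, so it is nonempty. Moreover, $\|z_{t+1}-z_t\|>\rho$. By (2.1), every cut decreases $\|z_t-u\|^2$ by more than $D^2/k$. Since $\|z_0-u\|\le D$, there cannot be $k$ cuts. □

The weights $\omega_{t,j}$ may favor different constraints at different iterations. The next lemma bounds their envelope, independently of $M$.

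**Lemma 3.2.** *Suppose that Algorithm 1 fails. Put $J=\lceil\log_2(12k)\rceil$ and $\bar\omega_j=\max_{t<12k}\omega_{t,j}$. Then $\sum_j\bar\omega_j\le10J^2\Delta$.*

*Proof.* For $s<t$, the point $x_s$ belongs to $X\cap V_t$. Hence $\langle\nabla\Phi(x_t),x_s-x_t\rangle\ge0$, and (3.3) gives
$$\sum_j\big(\sqrt{p_j(x_s)}-\sqrt{p_j(x_t)}\big)^2\le4\big(\Phi(x_s)-\Phi(x_t)\big).$$
All values $\Phi(x_t)$ with $t<12k$ lie in $(\Delta/2,\Delta]$. Lemma 2.2 therefore yields
$$\sum_j\max_tp_j(x_t)\le(1+\sqrt2J)^2\Delta.$$
Next,
$$p_j(y_t)\le2p_j(x_t)+2\big(\sqrt{p_j(y_t)}-\sqrt{p_j(x_t)}\big)^2.$$
By (3.3) and Lemma 3.1(1), the last terms have sum at most $8\delta$ over $j$. We conclude that
$$\sum_j\bar\omega_j\le3(1+\sqrt2J)^2\Delta+12k\Big(8\delta+\frac\Delta k\Big)=\big(3(1+\sqrt2J)^2+24\big)\Delta.$$
This is at most $10J^2\Delta$, because $J\ge4$. □

**Lemma 3.3.** *Let $\chi=5120J^2D^2/(\mu k)^2$. Algorithm 1 does not fail if, for some integer $l\ge0$,*
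$$Ml\ln(1+\chi\sigma_1^2)+\chi\sum_{l<i\le37k}\sigma_i^2\le2k. \tag{3.5}$$

*Proof.* Suppose that it fails. By Lemma 3.1(2), at most $8k$ of its $12k$ iterations are descent steps. Fewer than $k$ are cuts. The number $b$ of learning steps therefore exceeds $3k$.

Orthonormalize the vectors added to the subspaces, in the order of their insertion, omitting dependent ones. This gives $d\le1+36k\le37k$ vectors. Put
$$W=\kappa^{-1}\sum_j\bar\omega_jA_j^*A_j.$$
In a learning step, $e\perp U_t$ and $\langle W_te,e\rangle>\kappa\|e\|^2$. So $(I-P)W_te\neq0$, and the new basis vector satisfies the hypothesis of Lemma 2.3 with $W'=W_t/\kappa\preceq W$. Hence $\det(I+Y^*WY)\ge2^b$ for an isometry $Y:\mathbb R^d\to H$.

The eigenvalues of $(A_jY)^*A_jY$ are at most $\sigma_i^2/\mu^2$. Split each of these matrices into the spectral part belonging to its $l$ largest eigenvalues and the remainder. This gives $Y^*WY=G_1+G_2$ with $G_1,G_2\succeq0$. By Lemma 3.2, $\sum_j\bar\omega_j/(\kappa\mu^2)\le\chi$, and so
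$$\operatorname{rank}G_1\le Ml,\qquad\|G_1\|\le\chi\sigma_1^2,\qquad\operatorname{tr}G_2\le\chi\sum_{l<i\le37k}\sigma_i^2.$$
By the concavity of $\ln\det$ and (3.5),
$$b\ln2\le\ln\det(I+G_1)+\operatorname{tr}G_2\le2k.$$
Thus $b<3k$, a contradiction. □

**Theorem 3.1.** *Assume (A1)–(A3), let $K$ be given by (1.4), and put*
$$\Lambda=\ln\Big(e+M+\frac{\sigma_1D+r_0}\varepsilon\Big).$$
*Algorithm 2 stops after $O(K\Lambda^4)$ calls. It either returns $x\in X$ with $r(x)\le\varepsilon$ or correctly reports that $X\cap\Omega=\emptyset$. If $X\cap\Omega\ne\emptyset$, the first outcome occurs and $r_0\le\sigma_1D$.*

*Proof.* Correctness follows from Lemma 3.1(3). If $u\in X\cap\Omega$, then the starting point $x$ satisfies $r_0\le\max_j\|T_j(x-u)\|\le\sigma_1D$. It remains to count calls, and we may assume that $r_0>\varepsilon$.

The parameter $\mu$ is halved only when $r(x)>\varepsilon$ and $\Phi_\mu(x)\le4$. The latter inequality implies $r(x)\le\mu\ln(8M)$. Hence, throughout the method,
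$$\mu>\frac\varepsilon{2\ln(8M)}, \tag{3.6}$$
and $\mu$ takes $O(\Lambda)$ values. Initially $\Phi_\mu(x)\le\cosh1<4$. Since $\cosh2s\le2\cosh^2s$, just after a halving we have
$$\Phi_{\mu/2}(x)\le2M\Phi_\mu(x)^2\le32M.$$
So at most $\lceil\log_2(8M)\rceil$ runs of Algorithm 1 return a point for each value of $\mu$. There are $O(\Lambda^2)$ such runs in total.

We now bound $k$. Let $k\ge K$, and take $l=\lfloor K/M\rfloor$ in (3.5). By (2.2) and $R_K\le\varepsilon$,
$$\sum_{l<i\le37k}\sigma_i^2\le\frac{37kK^2\varepsilon^2}{D^2}.$$
Together with (3.6), this bounds the second term of (3.5) by
$$\frac{\big(871\,JK\ln(8M)\big)^2}k.$$
The first term is $O(K\Lambda)$, by (3.6) and the inequalities $Ml\le K$ and $J\le4k$.

Since $\ln K=O(\Lambda)$, there is an absolute constant $c$ such that both terms are at most $k$ whenever $k\ge cK\Lambda^2$. By Lemma 3.3, no run with such a $k$ fails. Thus $k=O(K\Lambda^2)$ throughout.

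The failed runs have geometrically increasing values of $k$, so they cost $O(K\Lambda^2)$ calls in total. Each of the other $O(\Lambda^2)$ runs costs $O(K\Lambda^2)$ calls. □

If $\sum_i\sigma_i^2\le1$, then $K\le\lceil(D/\varepsilon)^{2/3}\rceil$ for every $M$. This is the bound for Hilbert–Schmidt operators. The minimum-norm solution sought in [17] costs only one more logarithm.

**Corollary 3.1.** *Suppose that $\Omega\ne\emptyset$ and that a bound $R\ge\|x^\dagger\|$, $R>0$, is known for $x^\dagger=P_\Omega0$. Assume (A2), and assume (A3) for the sets $X_s=\{x\in C:\|x\|\le s\}$. Take $D=2R$ and $r_0=\sigma_1D$ in $K$ and $\Lambda$. For $\varepsilon,\eta>0$, a point $x\in C$ with*
$$r(x)\le\varepsilon,\qquad\|x\|\le\|x^\dagger\|+\eta$$
*can be found with $O(K\Lambda^4\ln(2+R/\eta))$ calls. These points converge strongly to $x^\dagger$ as $\varepsilon,\eta\to0$.*

*Proof.* Every point of $X_R$ has residual at most $\sigma_1D$. Algorithm 2 returns a point for $X=X_R$.

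Now bisect the interval $[0,R]$. If $X_s$ is empty or is reported to contain no solution, then $s<\|x^\dagger\|$, and we raise the lower endpoint to $s$. Otherwise we keep the returned point and lower the upper endpoint to $s$. We stop when the interval has length at most $\eta$.

As $\varepsilon,\eta\to0$, every weak cluster point of the resulting points belongs to $\Omega$ and has norm at most $\|x^\dagger\|$. It therefore equals $x^\dagger$. Weak convergence and $\limsup\|x\|\le\|x^\dagger\|$ imply strong convergence. □

### 3.2. Constraints with Quadratic Approximations.

Now let $Q_j=\{y:q_j(y)\le0\}$, where the convex functions $q_j$ are known. Put
$$f_j=q_j\circ T_j,\qquad f=\max_jf_j.$$
A quadratic upper bound for $q_j$ allows us to renorm $H_j$ so that $T_j$ has only one large singular number.

**Theorem 3.2.** *Assume (A1), (A3) and $X\cap\Omega\ne\emptyset$. Suppose that $\|T_j\|\le1$, that $\nabla q_j$ is $L$-Lipschitz with a known $L>0$, and that $\|\nabla f_j\|\le G$ on $X$, for all $j$.*

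(1) *A point $x\in X$ with $f(x)\le\varepsilon$ can be found with*
$$O\Big(\Lambda_1^4\Big[1+\Big(\frac{GD}\varepsilon\Big)^{2/3}+D\sqrt{\frac L\varepsilon}\,\Big]\Big)$$
*calls, where $\Lambda_1=\ln(e+M+(GD+LD^2)/\varepsilon)$.*

(2) *If every $f_j$ is also $\lambda$-strongly convex with a known $\lambda>0$, then*
$$O\Big(\Lambda_2^5\Big[\Big(\frac{G^2}{\lambda\varepsilon}\Big)^{1/3}+\sqrt{\frac L\lambda}\,\Big]\Big)$$
*calls suffice, where $\Lambda_2=\ln(e+M+G^2/(\lambda\varepsilon)+L/\lambda)$. The point found is within $\sqrt{2\varepsilon/\lambda}$ of $\Omega$.*

*Proof.* **(1)** Let $x\in X$ and $\eta:=f(x)>\varepsilon$. Put $\xi_j=\nabla q_j(T_jx)$, and give $H_j$ the equivalent Hilbert norm
$$\|v\|_j^2=\langle\xi_j,v\rangle^2+L\eta\|v\|^2.$$
The new adjoint of $T_j$ is $y\mapsto T_j^*(\langle\xi_j,y\rangle\xi_j+L\eta y)$. So a call for the renormed problem is one call for the original problem. Since
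$$\|T_jw\|_j^2\le\langle\nabla f_j(x),w\rangle^2+L\eta\|w\|^2,$$
assumption (A2) holds with $\sigma_1^2=G^2+L\eta$ and $\sigma_i^2=L\eta$ for $i\ge2$. Hence $R_k^2\le D^2(G^2+2kL\eta)/k^3$. For the tolerance $\eta/4$, this gives
$$K=O\Big(1+(GD/\eta)^{2/3}+D\sqrt{L/\eta}\Big). \tag{3.7}$$

Theorem 3.1 provides $x'\in X$ and vectors $v_j$ with $T_jx'-v_j\in Q_j$ and $\|v_j\|_j\le\eta/4$. Put $x^+=(x+x')/2$. Convexity and the Lipschitz continuity of $\nabla q_j$ yield
$$\begin{aligned}f_j(x^+)&\le\tfrac12q_j(T_jx+v_j)+\tfrac12q_j(T_jx'-v_j)\\&\le\tfrac12\Big(\eta+\langle\xi_j,v_j\rangle+\tfrac L2\|v_j\|^2\Big)\le\tfrac12\Big(\eta+\frac\eta4+\frac\eta{32}\Big)\le\tfrac23\eta.\end{aligned}$$
We repeat this step until $f\le\varepsilon$. Initially $f\le GD$, and the logarithm in Theorem 3.1 is $O(\Lambda_1)$ at every step. Summing (3.7) over the geometrically decreasing values of $\eta$ proves (1).

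**(2)** Let $x\in X$ with $\eta=f(x)>0$, and let $u=P_{X\cap\Omega}x$. For $0<s<1$, the point $u+s(x-u)$ lies in $X\setminus\Omega$. Strong convexity gives
$$0<f(u+s(x-u))\le s\eta-\tfrac\lambda2s(1-s)\|x-u\|^2.$$
Dividing by $s$ and letting $s\to0$, we get $\|x-u\|^2\le2\eta/\lambda$. This proves the distance estimate. Combined with $\eta\le G\|x-u\|$, it also gives $\eta\le2G^2/\lambda$.

We perform the step from (1) on the set $\{z\in X:\|z-x\|\le\sqrt{2\eta/\lambda}\}$, which contains $u$. As $L\ge\lambda$, estimate (3.7) becomes
$$K=O\Big((G^2/(\lambda\eta))^{1/3}+\sqrt{L/\lambda}\Big).$$
There are $O(\Lambda_2)$ steps, and the logarithm in Theorem 3.1 is $O(\Lambda_2)$ in each of them. □

**Corollary 3.2.** *Consider $M$ balls with a common point,*
$$\{x:f_j(x)\le0\},\qquad f_j(x)=\tfrac12\|x\|^2-\langle a_j,x\rangle+\beta_j,\qquad\|a_j\|\le1.$$
*The numbers $\beta_j$ are given, and the centers are accessed through the products $x\mapsto(\langle a_j,x\rangle)_j$ and $y\mapsto\sum_jy_ja_j$. For $0<\varepsilon\le1$, a point with $\max_jf_j\le\varepsilon$ can be found with $O(\varepsilon^{-1/3}\ln^5(e+M+1/\varepsilon))$ products.*

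*Proof.* Let $X$ be the closed unit ball. Projection onto $X$ does not increase the distance to any $a_j$, so $X$ contains a common point of the balls. Apply Theorem 3.2(2) with
$$T_jx=2^{-1/2}(x,\langle a_j,x\rangle)\in H\times\mathbb R,\qquad q_j(v,s)=\|v\|^2-\sqrt2\,s+\beta_j,$$
and with $L=G=2$, $\lambda=1$. □

## 4. Worst-Case Examples

In this section $H$ is infinite-dimensional, and $X=C$ is the ball of diameter $D$ centered at the origin. A method is any deterministic rule that makes at most $k\ge1$ calls and returns some $\bar x\in H$. It may use all data other than the operators. We write $\mathbf Tx=(T_jx)_j\in\bigoplus_jH_j$.

We may regard the $t$-th call as a pair $(x^t,y^t)$, answered by $\mathbf Tx^t$ and $\mathbf T^*y^t$. By adding dummy calls, we may assume that there are exactly $k$ of them.

**Lemma 4.1.** *Fix $\rho>0$ and $\zeta_0\in\bigoplus_jH_j$. Suppose that, after the $t$-th call is made and before it is answered, we choose a vector $\zeta_t$ orthogonal to $y^1,\dots,y^t$. Then the calls can be answered consistently with an operator*
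$$\mathbf Tx=\sum_{t=0}^k\langle u_t-u_{t-1},x\rangle\zeta_t,$$
*where $u_{-1}=0$ and $u_0,\dots,u_k$ are orthonormal, so that the following holds. The point $u=\rho(k+1)^{-1/2}\sum_tu_t$ satisfies $\|u\|=\rho$ and $\mathbf Tu=\rho(k+1)^{-1/2}\zeta_0$, and*
$$\mathbf T\bar x-\mathbf Tu=\sum_{t=0}^k\alpha_t\zeta_t\quad\text{with}\quad\sum_t\alpha_t^2\ge\frac{\rho^2}{(k+1)^2}.$$

*Proof.* At the $t$-th call, choose a unit vector $u_{t-1}$ orthogonal to $u_0,\dots,u_{t-2}$ and to $x^1,\dots,x^t$. At the end, choose $u_k$ orthogonal to all earlier $u_s$, all $x^s$ and $\bar x$.

For $s\ge t$, we then have $\langle u_s-u_{s-1},x^t\rangle=0$ and $\langle\zeta_s,y^t\rangle=0$. Thus both answers to the $t$-th call involve only vectors that have already been chosen.

Put $\alpha_t=\langle u_t-u_{t-1},\bar x-u\rangle$. These numbers sum to $\langle u_k,\bar x-u\rangle=-\rho(k+1)^{-1/2}$. The Cauchy–Schwarz inequality gives the claim. □

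The vector $\mathbf Tu$ is fixed before the first call, so it may be used to define the sets $Q_j$. We also note that the map $x\mapsto(\langle u_t-u_{t-1},x\rangle)_t$ has norm at most $2$.

**Theorem 4.1.** *Let all $H_j$ be infinite-dimensional, and fix $M$, $D$ and $(\sigma_i)$. For every method with $k$ calls, there are operators satisfying (A2) and singletons $Q_j$ such that*
$$X\cap\Omega\ne\emptyset\quad\text{and}\quad r(\bar x)\ge R_k/14.$$
*Consequently, a method that guarantees $r(\bar x)\le\varepsilon$ on all such problems has $k\ge K/20$.*

*Proof.* Put $m=\min\{M,k+1\}$ and $b=\lfloor k/m\rfloor+1=\lfloor k/M\rfloor+1$. Then $k+1\le mb\le2k+1$. For $0\le t\le k$, define
$$s_{j,t}=\sigma_{1+((t+jb)\bmod mb)}\quad(j\le m),\qquad s_{j,t}=0\quad(j>m).$$
Apply Lemma 4.1 with $\rho=D/2$ and $\zeta_t=(\tfrac12s_{j,t}e_{j,t})_j$. Here $e_{j,0},\dots,e_{j,k}\in H_j$ are orthonormal, and $e_{j,t}$ is chosen orthogonal to the $j$-th components of $y^1,\dots,y^t$. Let $Q_j=\{T_ju\}$.

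For fixed $j\le m$, the numbers $s_{j,t}$ are terms of $(\sigma_i)$ with distinct indices. Hence $\sigma_i(T_j)\le\sigma_i$.

For fixed $t$, the $m$ indices occurring in $s_{1,t},\dots,s_{m,t}$ meet each block $\{(i-1)b+1,\dots,ib\}$, $1\le i\le m$, exactly once. By the monotonicity of $(\sigma_i)$,
$$\frac1m\sum_{j\le m}s_{j,t}^2\ge\frac1m\sum_{i=1}^m\sigma_{ib}^2\ge\frac1{mb}\sum_{b\le i<(m+1)b}\sigma_i^2\ge\frac1{2k+1}\sum_{k/M<i\le2k}\sigma_i^2.$$
It follows that
$$r(\bar x)^2\ge\frac1m\sum_{j\le m}\|T_j\bar x-T_ju\|^2\ge\frac{D^2}{16(k+1)^2(2k+1)}\sum_{k/M<i\le2k}\sigma_i^2\ge\frac{R_k^2}{192}.$$
This proves the first assertion.

By (2.2), $R_{20k}\le\sqrt2R_k/20$. So $R_k\le14\varepsilon$ implies $R_{20k}\le\varepsilon$, and hence $K\le20k$. □

**Theorem 4.2.** *Suppose that a method with $k$ calls guarantees $f(\bar x)\le\varepsilon$.*

(1) *If it does so on the class of Theorem 3.2(1), then*
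$$k\ge\min\{M/8,\ (GD/(16\varepsilon))^{2/3}\}.$$
*If moreover $\varepsilon\le G^2/(2L)$, then also $k\ge D\sqrt{L/\varepsilon}/20$.*

(2) *If it does so on the class of Corollary 3.2, with products counted as calls, then*
$$k\ge\min\{M/8,\ (128\varepsilon)^{-1/3}\}.$$

*Proof.* For the two bounds involving a minimum, we may assume that $M\ge8k$. Apply Lemma 4.1 with $m=4k$ scalar outputs and
$$\zeta_t=\frac{v_t}{2\sqrt{k+1}},\qquad v_0=(1,\dots,1).$$
For $t\ge1$, let $v_t$ be an extreme point of the section of $[-1,1]^m$ orthogonal to $v_0,\dots,v_{t-1}$ and $y^1,\dots,y^t$. This section is defined by at most $2k$ equations. So at least $m/2$ coordinates of $v_t$ have modulus one, and $\|v_t\|^2\ge m/2$.

Write $\mathbf Tx=(\langle a_j,x\rangle)_j$ and $b=\mathbf Tu$. Since all coordinates of the $v_t$ have modulus at most one, $\|a_j\|\le1$. Since the $v_t$ are orthogonal,
$$\max_j|\langle a_j,\bar x\rangle-b_j|\ge\Big(\frac1{8(k+1)}\sum_t\alpha_t^2\Big)^{1/2}\ge\frac\rho{8k^{3/2}}. \tag{4.1}$$
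We use each row with both signs, and repeat constraints to obtain exactly $M$ of them. A call for this system reduces to a call for $\mathbf T$.

For (1), take $\rho=D/2$ and the affine functions $\pm G(\langle a_j,x\rangle-b_j)$. They vanish at $u$, and (4.1) gives $f(\bar x)\ge GD/(16k^{3/2})$.

For (2), take $\rho=1/(8k^{3/2})$ and the functions
$$\tfrac12(\|x\|^2-\rho^2)\pm(\langle a_j,x\rangle-b_j).$$
They define balls containing $u$, and (4.1) gives $f(\bar x)\ge\rho^2/2=1/(128k^3)$.

It remains to prove the second bound in (1). Use Theorem 4.1 with one operator and $\sigma_i\equiv1$, so that $R_k=D/k$, and repeat this constraint $M$ times. If its output set is $\{c\}$, put $q(y)=h(\|y-c\|)$, where
$$h(s)=Ls^2/2\quad(s\le G/L),\qquad h(s)=Gs-G^2/(2L)\quad(s>G/L).$$
This problem belongs to the required class. Since $\varepsilon\le G^2/(2L)$, the inequality $f(\bar x)\le\varepsilon$ forces $D/(14k)\le\sqrt{2\varepsilon/L}$. □

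**Example 4.1.** Let $\sigma_i=i^{-\alpha}$ and $\varepsilon\le D$. Evaluating (1.4), with constants depending on $\alpha$, gives
$$K\asymp\begin{cases}(D/\varepsilon)^{1/(1+\alpha)},&0\le\alpha<1/2,\\[2pt]\min\Big\{(D/\varepsilon)^{2/3},\ \big(M^{\alpha-1/2}D/\varepsilon\big)^{1/(1+\alpha)}\Big\},&\alpha>1/2.\end{cases}$$
By Theorems 3.1 and 4.1, these are the optimal numbers of calls up to logarithmic factors. For $\alpha<1/2$, any number of convex output constraints is thus essentially no harder than one linear equation. For $\alpha>1/2$, the cost grows polynomially in $M$ until it saturates at $(D/\varepsilon)^{2/3}$.

## References

[1] Z. Allen-Zhu, Z. Liao, Y. Yuan, Optimization algorithms for faster computational geometry, Proc. ICALP, 2016.

[2] H.H. Bauschke, P.L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd ed., Springer, Cham, 2017.

[3] C. Byrne, Iterative oblique projection onto convex sets and the split feasibility problem, Inverse Probl. 18 (2002), 441-453.

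[4] Y. Carmon, A. Jambulapati, Y. Jin, A. Sidford, Thinking inside the ball: near-optimal minimization of the maximal loss, Proc. COLT, 2021, arXiv:2105.01778.

[5] Y. Censor, T. Elfving, A multiprojection algorithm using Bregman projections in a product space, Numer. Algor. 8 (1994), 221-239.

[6] Y. Censor, T. Elfving, N. Kopf, T. Bortfeld, The multiple-sets split feasibility problem and its applications for inverse problems, Inverse Probl. 21 (2005), 2071-2084.

[7] I. Karmarkar, L. O'Carroll, A. Sidford, Solving zero-sum games with fewer matrix-vector products, Proc. FOCS, 2025.

[8] I. Karmarkar, L. O'Carroll, A. Sidford, Solving matrix games with near-optimal matvec complexity, preprint, 2026.

[9] G. Kornowski, O. Shamir, The oracle complexity of simplex-based matrix games: linear separability and Nash equilibria, Proc. COLT, 2025.

[10] G. Lan, Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization, Math. Program. 149 (2015), 1-45.

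[11] G. López, V. Martín-Márquez, F. Wang, H.K. Xu, Solving the split feasibility problem without prior knowledge of matrix norms, Inverse Probl. 28 (2012), 085004.

[12] A. Nemirovski, Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems, SIAM J. Optim. 15 (2004), 229-251.

[13] A.S. Nemirovsky, Information-based complexity of linear operator equations, J. Complexity 8 (1992), 153-175.

[14] Y. Nesterov, Smooth minimization of non-smooth functions, Math. Program. 103 (2005), 127-152.

[15] S. Reich, M.T. Truong, T.N.H. Mai, The split feasibility problem with multiple output sets in Hilbert spaces, Optim. Lett. 14 (2020), 2335-2353.

[16] A. Saha, S.V.N. Vishwanathan, X. Zhang, New approximation algorithms for minimum enclosing convex shapes, Proc. SODA, 2011.

[17] G.H. Taddele, P. Kumam, A. Gibali, W. Kumam, An outer quadratic approximation method for solving split feasibility problems, J. Appl. Numer. Optim. 5 (2023), 349-370.

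[18] R. Winther, Some superlinear convergence results for the conjugate gradient method, SIAM J. Numer. Anal. 17 (1980), 14-17.

[19] B. Woodworth, N. Srebro, Tight complexity bounds for optimizing composite objectives, Proc. NIPS, 2016, arXiv:1605.08003.

[20] Q. Yang, The relaxed CQ algorithm solving the split feasibility problem, Inverse Probl. 20 (2004), 1261-1266.

[21] H. Yu, W. Zhan, F. Wang, The ball-relaxed CQ algorithms for the split feasibility problem, Optimization 67 (2018), 1687-1699.
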